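# The least fluctuation–dissipation violation that unfreezes a spherical spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random non-reciprocal couplings stop the aging of the spherical Sherrington–Kirkpatrick model, at the price of a finite violation of the fluctuation–dissipation theorem (FDT). We determine how far this price can be lowered when the antisymmetric couplings are arbitrary and may depend on the symmetric ones. We consider steady states at temperature $T<T_c=1$, impose the spherical constraint on average, and let the number of spins diverge first. Let $q=1-T$. As the static FDT violation $\Delta$ tends to zero, the fastest possible decay of the correlation from its plateau is $q\,e^{-4\Delta t/q}$. As $t\to\infty$, the least entropy production rate per spin with which the system can forget its configuration within time $t$ is asymptotic to $\pi^2q/(Tt^2)$. We prove both lower bounds and construct couplings that attain them. Finally, arbitrarily weak antisymmetric couplings approximate the response–correlation plot of any fluctuation–dissipation ratio $0\le X(C)\le1$ that equals one above the plateau. This plot alone therefore cannot tell aging from broken detailed balance.

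---

Forces that do not derive from an energy can turn an aging glass into a stationary one. The basic example is the spherical Sherrington–Kirkpatrick (sSK) model. Below its critical temperature it ages, and the parametric plot of response against correlation is flat below the Edwards–Anderson parameter $q$ [1]. Crisanti and Sompolinsky found that independent antisymmetric couplings of small strength $k$ cut off this regime at a time of order $k^{-6}$ [2]. In this and related models, weak random driving reproduces the parametric plot of the undriven aging system [3–5]. Other behaviour occurs at zero temperature [6] and for two non-reciprocally coupled copies, which can keep aging [7,8].

Garcés and Levis recently studied the steady states of the sSK model with Gaussian asymmetric couplings [9]. They showed that the FDT holds only for symmetric couplings, computed its violation in the uncorrelated and antisymmetric limits, and observed that relaxation becomes faster as the asymmetry and the violation grow. They proposed these solutions as a reference for separating violations due to aging from those due to irreversibility. Two questions follow. How large must the violation be for a given relaxation time? And does its shape reveal its origin?

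Existing results do not answer them. The inequality of Ref. [10] bounds FDT violations from above. For linear Langevin systems, the violation and the entropy production are known in closed form for a given drift [11–13]. Optimal irreversible drifts [14,15] and thermodynamic limits on acceleration [16,17] compare dynamics that share one stationary distribution. The closest of these to our second result is the bound of Ref. [17], which is also quadratic in the relaxation rate. In a spin glass, however, it is the symmetric couplings that are given, and the antisymmetric ones can reshape the stationary distribution itself.

In this Letter we optimize over all antisymmetric couplings of the mean-spherical model below its critical temperature. For large systems and small violations we obtain two lower bounds with sharp constants, one for each end of the parametric plot. We then show that weak, suitably chosen couplings can give this plot any profile of slopes between the aging and the equilibrium value below the plateau. Proofs are given in the End Matter (EM).

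*Model.—* The spins $x\in\mathbb R^N$ obey

$$
\dot x=-Mx+\xi,\qquad M=\lambda-S-A, \tag{1}
$$

with Gaussian white noise $\langle\xi_i(t)\xi_j(t')\rangle=2T\delta_{ij}\delta(t-t')$. The matrix $S$ is real and symmetric. We assume only that its eigenvalue distribution tends to the semicircle law on $[-2,2]$ and that its extreme eigenvalues tend to $\pm2$. This holds almost surely for the sSK couplings, in units where $T_c=1$. We fix $0<T<1$ and set $q=1-T$. The matrix $A$ is any real antisymmetric matrix, and it may depend on $S$.

As in the mean-field equations of Ref. [9], the multiplier $\lambda$ is deterministic. Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$ and $\|B\|_2^2=\operatorname{tr}B^\top B$, and let $\|B\|$ be the operator norm. The steady covariance is

$$
\Sigma=2T\int_0^\infty e^{-Mt}e^{-M^\top t}\,dt .
$$

As $\lambda$ increases from the stability threshold, $\operatorname{tr}\Sigma$ decreases strictly from $\infty$ to $0$. The spherical constraint $\operatorname{tr}\Sigma=1$ thus fixes $\lambda$.

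The correlation, the integrated response and the clone overlap are

$$
C(t)=\operatorname{tr}e^{-Mt}\Sigma,\qquad
\chi(t)=\int_0^t\operatorname{tr}e^{-Ms}ds,\qquad
Q(t)=2T\int_t^\infty\|e^{-Ms}\|_2^2\,ds. \tag{2}
$$

Here $Q(t)$ is the overlap of two copies that start from one steady configuration and receive independent noises [1]. It measures memory. A rigid rotation can make $C$ vanish while the initial configuration is still remembered, but it leaves $Q$ unchanged.

We use two measures of the FDT violation,

$$
\Delta=1-T\chi(\infty),\qquad
\sigma=\frac{1}{TN}\big\langle|(M-T\Sigma^{-1})x|^2\big\rangle. \tag{3}
$$

The first is the deficit at the long-time end of the parametric plot. It controls the whole plot, since $|T\chi(t)-1+C(t)|\le2\sqrt\Delta$ (see EM). The second is the entropy production rate per spin. By the Harada–Sasa relation [18], it governs the short-time end, where the fluctuation–dissipation ratio is $X=1-\sigma t+O(t^2)$.

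Finally, the distance $u=2-\mu$ of an eigenvalue $\mu$ of $S$ from the edge has limiting density $\rho(u)=\sqrt{u(4-u)}/(2\pi)$. The fast part of the sSK correlation is

$$
C_f(t)=T\int_0^4\frac{\rho(u)}{u}\,e^{-ut}\,du .
$$

It decreases from $1-q$ to zero and is $O(t^{-1/2})$.

Throughout, $N\to\infty$ is taken first. An estimate involving a small parameter holds for all $N$ above a threshold that depends on that parameter. Implied constants may depend on $T$, but not on $N$, $A$ or $t$.

*Least static violation.—* For Gaussian couplings of variance $g^2/N$, Ref. [9] gives the zero-frequency correlation as $2T\chi(\infty)^2/[1-g^2\chi(\infty)^2]$. In our units $g\ge1$, so its positivity forces $\Delta>q$, however weak the asymmetry. Other couplings can do much better, up to the following limit.

**Theorem 1.** *Let $\varepsilon>0$ be small. Every $A$ with $\Delta\le\varepsilon$ satisfies, for all $t\ge0$,*

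$$
C(t)\ \ge\ C_f(t)+q\,e^{-4\varepsilon t/q}-O\big(\varepsilon^{1/3}\log(1/\varepsilon)\big). \tag{4}
$$

*There is an $A$ with $\Delta\le\varepsilon$ for which equality holds at all $t$, within an error of the same order.*

A slow relaxation time $\tau$ therefore requires a violation of $q/(4\tau)$ to leading order, and no more.

The lower bound rests on an inequality valid for every $N$ and every symmetric $S$:

$$
\frac1N\,\#\{\text{eigenvalues of }S\text{ that are}\ge\lambda\}\ \le\ \frac{(\mu_{\max}-\mu_{\min})\,\Delta}{T}. \tag{5}
$$

Each direction that would be unstable without $A$ thus costs a fixed amount of violation. We deduce that a fraction of only about $4\Delta/T$ of the modes carries the variance $q$. The bath needs a time $q/(4\Delta)$ to renew that much variance through so few modes.

The optimal couplings use stabilization by fast rotation [14,19]. Each edge mode is mixed with a mode from the opposite end of the spectrum, and the stiff combinations are rotated rapidly. The rotated modes fluctuate but do not respond to a static field, which accounts for $\Delta$. The others are effectively in equilibrium, with a spectrum that has a degenerate edge. This $A$ has rank $O(\varepsilon N)$, and its norm is large but independent of $N$.

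*Least dissipation.—* Weak random asymmetry has $\sigma$ of order $k^2$ (see EM), so the relaxation time found in Ref. [2] is of order $\sigma^{-3}$. The optimum is of order $\sigma^{-1/2}$. Define

$$
\Phi(\theta)=\max_{\pi/2\le\alpha\le\pi}\Big(1-\frac{\theta^2}{\alpha^2}\Big)\sin^2\alpha .
$$

This continuous function equals $1$ at $\theta=0$, is positive for $\theta<\pi$, and vanishes for $\theta\ge\pi$.

**Theorem 2.** *For every fixed $\theta>0$, as $\varepsilon\to0$ after $N\to\infty$,*

$$
\inf_{A:\ \sigma\le\varepsilon}Q\Big(\theta\sqrt{\frac{q}{T\varepsilon}}\Big)=q\,\Phi(\theta)+o(1). \tag{6}
$$

In particular, making $Q(t)$ tend to zero at a large time $t$ requires

$$
\sigma\ \ge\ \big(1-o(1)\big)\,\frac{\pi^2q}{T\,t^2}, \tag{7}
$$

and the constant cannot be increased.

When $\sigma$ is small, the variance $q$ sits in so few modes that the bath has no direct effect on them over times of order $\sigma^{-1/2}$. Their response to past noise must therefore build up from zero, and $\sigma$ bounds its squared time derivative. Equation (7) is then Wirtinger's inequality, and $\Phi$ comes from the ground state of a square well. The optimal couplings assemble edge modes into small, strongly non-normal blocks whose impulse response approximates this ground state. Their norm tends to zero with $\varepsilon$.

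*Prescribed parametric plots.—* A variant of this construction answers the second question.

**Theorem 3.** *Let $X:[0,1]\to[0,1]$ be measurable, with $X=1$ on $[q,1]$, and set $X=0$ at negative arguments. For every $\varepsilon>0$ and all large $N$ there is an $A$ with $\|A\|\le\varepsilon$, $\sigma\le\varepsilon$ and*

$$
\sup_{t\ge0}\Big|\,T\chi(t)-\int_{C(t)}^1X(c)\,dc\,\Big|\le\varepsilon. \tag{8}
$$

Taking $X=0$ below $q$ gives the aging plot of the sSK model, and $X=1$ gives the equilibrium line. A constant in between gives a two-temperature plot, as in $p$-spin models. An increasing $X$ gives the curved plots associated with full replica symmetry breaking. All of them occur for the same $S$ and $T$, so the agreement between weak driving and aging [3–5] depends on the choice of the drive.

None of our examples ages. For fixed $\varepsilon$, each relaxes exponentially at a rate bounded below uniformly in $N$. Its steady correlation and response are also reached after a quench when $N\to\infty$ is taken before the waiting time (see EM).

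*Conclusions.—* For the mean-spherical model below $T_c$, we have turned the statement that non-reciprocity violates the FDT into two sharp trade-offs. At large relaxation time $\tau$, the least static violation scales as $\tau^{-1}$ and the least entropy production as $\tau^{-2}$. Independent Gaussian asymmetry gives a violation larger than $q$ and an entropy production of order $\tau^{-1/3}$. We have also shown that the parametric plot alone does not identify the origin of a violation. We have not determined the optimum at finite $\Delta$ or $\sigma$, nor treated the hard spherical constraint at finite $N$.

# End Matter

## Steady-state identities

Set $H=\lambda-S$ and $P=T\Sigma^{-1}$. The Lyapunov equation $M\Sigma+\Sigma M^\top=2T$ gives the standard decomposition [14,20]

$$
M=(1+W)P,\qquad W^\top=-W,\qquad H=P+\tfrac12(WP-PW). \tag{E1}
$$

If $e$ is a unit vector with $Pe=pe$, then $e^\top He=p$. Hence, using Jensen's inequality for the second statement,

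$$
\|P\|\le\lambda-\mu_{\min},\qquad
\operatorname{tr}\varphi(P)\le\operatorname{tr}\varphi(H)\quad\text{for convex }\varphi:\mathbb R\to\mathbb R. \tag{E2}
$$

The matrix $V=1-(1+W)^{-1}$ is normal and obeys $V+V^\top=2V^\top V$. Since $TM^{-1}=\Sigma(1-V)$,

$$
\Delta=\operatorname{tr}\Sigma V=\|\Sigma^{1/2}V\|_2^2. \tag{E3}
$$

Also $T\chi(t)-1+C(t)=-\operatorname{tr}(1-e^{-Mt})\Sigma V$. By Cauchy–Schwarz its modulus is at most $(1+\sqrt{Q(t)})\sqrt\Delta\le2\sqrt\Delta$.

From (3), $\sigma=\operatorname{tr}WPW^\top$. For symmetric $B$, write $M-B=WP+(P-B)$. The cross term $\operatorname{tr}WP\Sigma(P-B)=T\operatorname{tr}W(P-B)$ vanishes, which gives the known variational bound [21]

$$
T\sigma\le\|(M-B)\Sigma^{1/2}\|_2^2. \tag{E4}
$$

The choice $B=H$ gives $\sigma\le\|A\|^2/T$. Conversely, $\|A\|_2^2\le\|WP\|_2^2\le\|P\|\sigma$, and $\|P\|$ is bounded because the constraint forces $\lambda\le\mu_{\max}+T$. Random asymmetry of strength $k$ therefore has $\sigma\asymp k^2$.

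We need two facts about the semicircle. First,

$$
\nu(\delta):=\int_0^\delta\rho(u)\,du=\frac{2}{3\pi}\delta^{3/2}\big(1+O(\delta)\big).
$$

Second, for $0<\eta\le\delta\le1$ and all $t\ge0$,

$$
T\int_\delta^4\rho(u)\,\frac{e^{-(u-\delta+\eta)t}}{u-\delta+\eta}\,du
=C_f(t)+O\big(\sqrt\delta\,\log(2\delta/\eta)\big). \tag{E5}
$$

Indeed $\rho(u)\le\sqrt u/\pi$, so the range $u\le2\delta$ contributes at most the stated error to either integral. For $u\ge2\delta$, the identity $e^{-at}/a=\int_t^\infty e^{-as}ds$ shows that the integrands differ by at most $2\delta\rho(u)/u^2$. This integrates to $O(\sqrt\delta)$.

## Least static violation

*Unstable directions.—* Let $y^\top Hy\le0$ and put $z=P^{1/2}(1-W)y$. Since $(1-W)^{-1}=1-V^\top$,

$$
y^\top Hy=y^\top(1+W)Py=|z|^2-z^\top Yz,\qquad Y=P^{1/2}V^\top P^{-1/2}.
$$

Thus $|Yz|\ge|z|$ on a subspace of dimension $Nn_-$, where $n_-$ is the left side of (5). By (E3),

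$$
n_-\le\|Y\|_2^2\le\|P\|\,\Delta/T .
$$

If $n_->0$, then $\lambda\le\mu_{\max}$, and (E2) gives $\|P\|\le\mu_{\max}-\mu_{\min}$. This proves (5).

*Concentration of the variance.—* Fix $\mu_*<\lambda$. Let $E$ be the span of the eigenvectors of $S$ with eigenvalues $\mu_i\le\mu_*$, and let $nN>0$ be its codimension. Put

$$
I=\frac1N\sum_{\mu_i\le\mu_*}\frac1{\lambda-\mu_i}.
$$

The compression of $M$ to $E$ is $M_E=H_E^{1/2}(1+B)H_E^{1/2}$, with $H_E>0$ and $B$ antisymmetric. The symmetric part of its inverse is $H_E^{-1/2}(1-B^2)^{-1}H_E^{-1/2}$, which lies between $0$ and $H_E^{-1}$.

Extend $M_E^{-1}$ by zero on $E^\perp$. It then agrees with $M^{-1}$ on the subspace $ME$. Let $\Pi$ be the orthogonal projection onto $(ME)^\perp$, which has rank $nN$. We have

$$
\operatorname{tr}M^{-1}(1-\Pi)=\operatorname{tr}M_E^{-1}(1-\Pi)\le\operatorname{tr}M_E^{-1}\le I .
$$

Moreover $T\operatorname{tr}M^{-1}\Pi=\operatorname{tr}\Sigma(1-V)\Pi\le\operatorname{tr}\Sigma\Pi+\sqrt\Delta$. Since $T\operatorname{tr}M^{-1}=1-\Delta$, it follows that

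$$
\operatorname{tr}\Sigma\Pi\ \ge\ q':=1-TI-\Delta-\sqrt\Delta. \tag{E6}
$$

*Comparison with a reversible dynamics.—* The matrix $\tilde M=\Sigma^{-1/2}M\Sigma^{1/2}=P^{1/2}(1+W)P^{1/2}$ has symmetric part $P>0$. Hence $U_t=e^{-\tilde Mt}$ is a contraction. Put $D=\Sigma^{1/2}V$ and $F=\Sigma^{1/2}-D$. Then $\tilde MF=\Sigma^{1/2}P$, so $\tilde MF-FP=DP$. Integrating the $s$-derivative of $U_{t-s}Fe^{-Ps}$ gives

$$
U_t\Sigma^{1/2}-\Sigma^{1/2}e^{-Pt}=U_tD-De^{-Pt}-\int_0^tU_{t-s}DPe^{-Ps}\,ds .
$$

Applied to an eigenvector $e$ of $P$ with eigenvalue $p$, the right side has length at most

$$
\big[1+e^{-pt}+(1-e^{-pt})\big]\,|De|=2|De| .
$$

Its $\|\cdot\|_2$ norm is therefore at most $2\sqrt\Delta$. Since $C(t)=\operatorname{tr}\Sigma^{1/2}U_t\Sigma^{1/2}$ and $\|\Sigma^{1/2}\|_2=1$,

$$
\big|C(t)-\operatorname{tr}\Sigma e^{-Pt}\big|\le2\sqrt\Delta\qquad\text{for all }t\ge0. \tag{E7}
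$$

By (E6), the $nN$ largest eigenvalues of $\Sigma$ have mean at least $q'/n$. The function $s\mapsto se^{-Tt/s}$ is positive, increasing and convex for $s>0$. If $q'>0$, Jensen's inequality and (E7) give

$$
C(t)\ge q'e^{-Tnt/q'}-2\sqrt\Delta. \tag{E8}
$$

This holds for every $N$ and every symmetric $S$.

*Lower bound.—* Let $\Delta\le\varepsilon$. Define $\delta_0\asymp\varepsilon^{2/3}$ by $\nu(\delta_0)=4\varepsilon/T$. By (5), $\lambda>2-\delta_0-\varepsilon$ for large $N$.

Take $\delta=\delta_0+2\varepsilon$ and $\mu_*=2-\delta$, and write $r=\varepsilon^{1/3}\log(1/\varepsilon)$. Then $Tn=4\varepsilon(1+O(r))$, and (E5) with $\eta=\varepsilon$ gives $q'\ge q-O(r)$. Since $\sup_{x\ge0}|e^{-(1+O(r))x}-e^{-x}|=O(r)$, (E8) yields

$$
C(t)\ge q\,e^{-4\varepsilon t/q}-O(r).
$$

This proves (4) for $t\ge1/\delta$, where $C_f(t)=O(\sqrt\delta)$.

For $t\le1/\delta$, apply (E2) to the convex decreasing function $\varphi(p)=\int_0^te^{-ps}ds$. With $G_f(s)=\int\rho(u)e^{-us}du=O(s^{-3/2})$, we obtain

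$$
\operatorname{tr}\Sigma e^{-Pt}=1-T\operatorname{tr}\varphi(P)\ge1-T\int_0^te^{\delta s}G_f(s)\,ds-o_N(1).
$$

Since $e^{\delta s}-1\le2\delta s$ in this range, the right side is $q+C_f(t)-O(\sqrt\delta)$. Together with (E7), this completes the proof of (4).

*Optimal couplings.—* Order the eigenvalues as $\mu_1\ge\dots\ge\mu_N$. Now set $n=(4\varepsilon/T)(1-\varepsilon^{1/3})$ and define $\delta$ by $\nu(\delta)=n$. Let $m=2\lfloor nN/2\rfloor$ and $\mu_*=\mu_{m+1}$, so that $\mu_*\to2-\delta$.

For $i\le m$, choose an orthonormal basis $e_i,e_i'$ of the plane of eigenvectors $i$ and $N+1-i$ such that $e_i^\top Se_i=\mu_*$. By the symmetry of the semicircle, $e_i'^\top Se_i'=-\mu_*+o_N(1)$ uniformly in $i$. Define

$$
A=\omega\sum_{j=1}^{m/2}\big(e'_{2j-1}e_{2j}'^\top-e'_{2j}e_{2j-1}'^\top\big).
$$

Let $p=\lambda-\mu_*$ range over $[Tn/(2q),\,2Tn/q]$. The matrix $M$ splits into untouched modes and $4\times4$ blocks.

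In each block $H$ is bounded and $A$ has eigenvalues $0,0,\pm i\omega$. A similarity $1+O(1/\omega)$ removes the entries of $H$ between different eigenspaces of $A$, up to a remainder $O(1/\omega)$. What is left is a normal matrix with eigenvalues $p,p,b\pm i\omega$, where $b=p+2\mu_*+o_N(1)=4+O(\delta)$. By Duhamel's formula, for large $\omega$ the propagator of the block differs from that of this normal matrix by $O(e^{-pt/2}/(p\omega))$.

Choose $\omega$, independently of $N$, so large that the resulting errors in the correlation and integrated response of each block are below $\varepsilon$. Using (E5) for the untouched modes, we find

$$
\operatorname{tr}e^{-Mt}\Sigma=C_f(t)+\frac{Tn}{p}e^{-pt}+O(r),\qquad
\operatorname{tr}\Sigma-T\operatorname{tr}M^{-1}=\frac{Tn}{4}\big(1+O(\delta)\big).
$$

The first formula at $t=0$ shows that $\operatorname{tr}\Sigma-1$ changes sign in our range of $p$. At the root, $Tn/p=q+O(r)$ and $p=(4\varepsilon/q)(1+O(r))$. This gives equality in (4). The second formula gives $\Delta\le\varepsilon$, because $\delta\asymp\varepsilon^{2/3}$. Theorem 1 is proved. ∎

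## Least dissipation

*A square-well inequality.—* Let $\pi/2<\alpha<\pi$ and $k=\alpha/\theta$. Define $\psi(s)=\sin ks$ for $0\le s\le\theta$, and $\psi(s)=\sin\alpha\,e^{k(s-\theta)\cot\alpha}$ for $s\ge\theta$. This function is positive on $(0,\infty)$, continuously differentiable and square integrable. It solves

$$
-\psi''+\frac{k^2}{\sin^2\alpha}\,\mathbf 1_{s>\theta}\,\psi=k^2\psi ,
$$

so it is the Dirichlet ground state. Therefore every $f\in H^1(0,\infty)$ with $f(0)=0$ satisfies

$$
\int_\theta^\infty f^2\ \ge\ \sin^2\alpha\,\Big(\int_0^\infty f^2-\frac{\theta^2}{\alpha^2}\int_0^\infty f'^2\Big), \tag{E9}
$$

with equality for $\psi$. The inequality extends to $\alpha=\pi/2$ and $\alpha=\pi$ by continuity.

*Lower bound.—* Let $\sigma\le\varepsilon$. From (E1),

$$
H+\tfrac14WPW^\top=(1+W/2)\,P\,(1+W/2)^\top\ge0 .
$$

Taking the trace over the negative eigenspace of $H$ gives $\operatorname{tr}(S-\lambda)_+\le\varepsilon/4$. Since $\int(\delta-u)_+\rho(u)\,du\sim4\delta^{5/2}/(15\pi)$, this implies $\lambda>2-\delta$ with $\delta=2\varepsilon^{2/5}$.

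Set $\gamma=\sqrt{T\varepsilon/q}$, $r=\varepsilon^{1/30}$ and $\eta=r^2\gamma$. Let $\Pi$ now project onto the eigenvectors of $P$ with eigenvalue at most $\eta$. Let $\varphi_0(p)=1/p$ for $p\ge\delta$, continued by its tangent line for $p<\delta$. The function

$$
\varphi(p)=\varphi_0(p)+\frac{(2\delta-p)_+}{\delta\eta}
$$

is positive, convex and decreasing, and it is at least $1/p$ for $p\ge\eta$. By (E2) and (E5),

$$
\operatorname{tr}\Sigma(1-\Pi)\le T\int\rho(u)\,\varphi(u-\delta)\,du+o_N(1)=T+O\big(\sqrt\delta+\delta^{3/2}/\eta\big).
$$

Hence $\operatorname{tr}\Sigma\Pi\ge q-O(r)$.

Consider $a(t)=\sqrt{2T}\,\|\Pi e^{-Mt}\|_2$. It satisfies

$$
Q(t)\ge\int_t^\infty a^2,\qquad
\int_0^\infty a^2=\operatorname{tr}\Sigma\Pi,\qquad
a(0)^2=2\operatorname{tr}\Pi P\Sigma\le2\eta .
$$

Since $|a'|\le\sqrt{2T}\,\|\Pi Me^{-Mt}\|_2$ and $M=P+WP$, we also have

$$
\int_0^\infty a'^2\le\|\Pi M\Sigma^{1/2}\|_2^2\le\big(\eta+\sqrt{T\sigma}\big)^2\le\gamma^2\big(\sqrt q+r^2\big)^2 .
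$$

Define $f(s)=\gamma^{-1/2}a((s-r)/\gamma)$ for $s\ge r$, and interpolate linearly to $f(0)=0$. The linear piece adds at most $2r$ to $\int f'^2$. Thus $\int f^2\ge q-O(r)$ and $\int f'^2\le q+O(r)$. Applying (E9) at $\theta+r$ and maximizing over $\alpha$ gives

$$
Q(\theta/\gamma)\ge\int_{\theta+r}^\infty f^2\ge q\,\Phi(\theta)-o(1),
$$

uniformly in $A$.

*Inserting a slow system at the edge.—* The remaining examples rely on the following lemma. A matrix is called stable if its eigenvalues have positive real parts.

**Lemma.** *Let $\delta$ be small. Let $M_0$ be a direct sum of copies of finitely many stable real matrices that do not depend on $N$. Assume that $\|M_0\|\le\delta$ and that $M_0$ has size $m_0\le N\nu(\delta)/2$. Define $\Sigma_0,C_0,\chi_0,Q_0$ from $M_0$ as in the main text, still dividing traces by $N$, and assume $\operatorname{tr}\Sigma_0\to q-\delta^{1/4}$. Then there is an $A$ with $\|A\|=O(\sqrt\delta)$ such that, for all $t\ge0$,*

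$$
\begin{aligned}
C(t)&=C_f(t)+C_0(t)+O(\delta^{1/4}),\\
T\chi(t)&=T-C_f(t)+T\chi_0(t)+O(\delta^{1/4}),\\
Q(t)&\le C_f(2t)+Q_0(t)+O(\delta^{1/4}),\\
\sqrt{T\sigma}&\le\big(1+O(\delta)\big)\,\|M_0\Sigma_0^{1/2}\|_2+O(\delta^{5/4}).
\end{aligned} \tag{E10}
$$

*Proof.* Fix $\lambda=2-2\delta$. Let $h_1\le\dots\le h_N$ be the eigenvalues of $H$, and let $m$ be the number below $\delta$, so that $m/N\to\nu(3\delta)$. For large $N$, $h_i\le-\delta$ when $i\le m_0$.

After an orthogonal change of basis, the symmetric part of $M_0$ is $\operatorname{diag}(k_1,\dots,k_{m_0})$ with $|k_i|\le\delta$. For $m_0<i\le m$, put $k_i=\max(h_i,k)$, where $k\in(0,\delta]$ will be tuned. Then $h_i\le k_i\le\delta$ for all $i\le m$.

Rotate the plane of eigenvectors $i$ and $N+1-i$ so that $H$ has diagonal entries $k_i,b_i$ and off-diagonal entry $c_i\ge0$ there. Conservation of trace and determinant gives

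$$
b_i\ge1,\qquad c_i^2=(k_i-h_i)(h_{N+1-i}-k_i)=O(\delta).
$$

Let $b=\operatorname{diag}(b_i)$, $c=\operatorname{diag}(c_i)$ and $K=M_0\oplus\operatorname{diag}(k_i)_{m_0<i\le m}$. Define

$$
M=\begin{pmatrix}K&2c\\0&b\end{pmatrix}\oplus\operatorname{diag}(h_i)_{m<i\le N-m}.
$$

This matrix is stable and has symmetric part $H$. Thus $A=H-M$ is antisymmetric, and its norm is $O(\sqrt\delta)$.

The variables $y$ of the block $b$ evolve autonomously and contribute $O(\delta^{3/2})$ to $\operatorname{tr}\Sigma$. The variables of the block $K$ feel the noise $\xi-2cy$, whose spectral matrix lies between $2T$ and $2T(1+O(\delta))$. In law, they are therefore the isolated process with drift matrix $K$, plus an independent stationary process whose covariance is at most $O(\delta)$ times the isolated one. With (E5) for the untouched modes,

$$
\operatorname{tr}\Sigma=\big(1+O(\delta)\big)(\operatorname{tr}\Sigma_0+v)+T+O(\sqrt\delta),\qquad
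v=\frac TN\sum_{m_0<i\le m}\frac1{k_i}.
$$

At $k=\delta$ we have $v=O(\sqrt\delta)$, so $\operatorname{tr}\Sigma<1$. At least $N\nu(\delta)/2$ terms of the sum have $h_i\le0$, and hence $k_i=k$. At $k=T\nu(\delta)/2$ we therefore have $v\ge1$, so $\operatorname{tr}\Sigma>1$. By continuity, some intermediate $k$ satisfies the constraint, and there $v=O(\delta^{1/4})$. This gives the first line of (E10).

The second line follows because $M$ is block triangular, so $\chi$ depends only on its diagonal blocks. For the third, write $Q(t)=1-2T\int_0^t\|e^{-Ms}\|_2^2\,ds$ and keep only the diagonal blocks belonging to $M_0$ and to the untouched modes. For the fourth, use (E4) with $B$ obtained from $M$ by setting $M_0$ and $c$ to zero, and note that $\langle|cy|^2\rangle/N=O(\delta^{5/2})$. ∎

*Optimal couplings.—* Direct integration gives

$$
\frac{\int\psi'^2}{\int\psi^2}=\frac{\alpha^3}{\theta^2(\alpha-\tan\alpha)} .
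$$

This ratio runs from $0$ to $\pi^2/\theta^2$ as $\alpha$ goes from $\pi/2$ to $\pi$. For $\theta<\pi$, choose $\alpha$ so that it equals one. By the equality case of (E9), the normalized $\psi$ then has $\int_\theta^\infty\psi^2\le\Phi(\theta)$. For $\theta\ge\pi$, the function $\sin s\,\mathbf 1_{s\le\pi}$ has the same properties.

Functions of the form $e^{-s}$ times a polynomial vanishing at $0$ are dense in $H_0^1(0,\infty)$. Indeed $f\mapsto f'+f$ is an isometry of this space onto $L^2$, and the Laguerre functions are complete. Given $r>0$, a slight dilation followed by approximation therefore yields such an $f$ with

$$
\int_0^\infty f^2=1,\qquad\int_0^\infty f'^2<1,\qquad\int_\theta^\infty f^2<\Phi(\theta)+r .
$$

We can write $f(s)=v^\top e^{-Ls}w$, with $L$ a Jordan block of eigenvalue $1$. Since $v^\top w=f(0)=0$, there is a basis in which $w$ is the second basis vector and $v^\top$ is the first coordinate. In that basis $f(s)=(e^{-Ls})_{12}$. Constants below may depend on $L$.

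With $\gamma=\sqrt{T\varepsilon/q}$, put $\kappa=\gamma^{-1/12}$ and $\Lambda=\operatorname{diag}(\kappa,\kappa^{-1},1,\dots,1)$. Let $M_0$ consist of copies of $\gamma\Lambda L\Lambda^{-1}$, and take $\delta=\|L\|\gamma\kappa^2\asymp\gamma^{5/6}$.

The $(1,2)$ entry of the propagator of one copy is $\kappa^2f(\gamma t)$. Every other entry is $O(\kappa)$ times an entry of $e^{-L\gamma t}$. One copy thus has total variance $(2T\kappa^4/\gamma)(1+o(1))$. The condition on $\operatorname{tr}\Sigma_0$ is met with $O(N\gamma^{4/3})$ copies. Since $\nu(\delta)\asymp\gamma^{5/4}\gg\gamma^{4/3}$, the Lemma applies.

The same entry dominates both $Q_0$ and $\|M_0\Sigma_0^{1/2}\|_2^2=2T\int_0^\infty\|\partial_te^{-M_0t}\|_2^2\,dt$. Therefore, as $\varepsilon\to0$,

$$
Q_0(\theta/\gamma)\to q\int_\theta^\infty f^2,\qquad
\gamma^{-2}\,\|M_0\Sigma_0^{1/2}\|_2^2\to q\int_0^\infty f'^2<q .
$$

Finally, $\delta^{5/4}\asymp\gamma^{25/24}=o(\gamma)$. For small $\varepsilon$, (E10) gives $T\sigma<q\gamma^2=T\varepsilon$ and $Q(\theta/\gamma)\le q\Phi(\theta)+r$. As $r$ is arbitrary, Theorem 2 is proved. ∎

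## Prescribed parametric plots

We assign different temperatures to widely separated time scales, in the spirit of Ref. [22]. Divide $[0,q]$ into $\ell$ equal intervals, numbered from the top. Let $X_j$ be the larger of $1/\ell$ and the mean of $X$ on interval $j$. Define $a_j\ge0$ by $X_j=1/(1+a_j^2)$. For small $\zeta$, put $\gamma_j=\zeta^{j+1}$ and

$$
M_j=\begin{pmatrix}\gamma_j&a_j\zeta\\0&\zeta\end{pmatrix},\qquad j=1,\dots,\ell .
$$

The first coordinate of this block has power spectrum

$$
\frac{2T}{\omega^2+\gamma_j^2}\Big(1+\frac{a_j^2\zeta^2}{\omega^2+\zeta^2}\Big).
$$

Replacing the bracket by $1+a_j^2$ changes the spectrum by $Ta_j^2/(\zeta+\gamma_j)$ in $L^1(d\omega/2\pi)$. At fixed $\ell$, the unnormalized correlation and integrated response of the block are therefore

$$
\frac{T\,e^{-\gamma_jt}}{X_j\gamma_j}+O(1/\zeta)
\qquad\text{and}\qquad
\frac{1-e^{-\gamma_jt}}{\gamma_j}+O(1/\zeta).
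$$

Set $\delta=(1+\sqrt\ell)\zeta$. Build $M_0$ from enough copies of each $M_j$ that they contribute $(q-\delta^{1/4})/\ell+o_N(1)$ to $\operatorname{tr}\Sigma_0$. This takes $O(N\zeta^2)\ll N\nu(\delta)$ modes, so the Lemma applies. As $\zeta\to0$, uniformly in $t$,

$$
C=C_f+\frac q\ell\sum_je^{-\gamma_jt}+o(1),\qquad
T\chi=T-C_f+\frac q\ell\sum_jX_j\big(1-e^{-\gamma_jt}\big)+o(1).
$$

Up to $o(1)$, only $C_f$ varies for $t\le\zeta^{-3/2}$, and only the $j$th term varies for $\zeta^{-j-1/2}\le t\le\zeta^{-j-3/2}$. At later times all terms have relaxed.

The parametric plot thus converges uniformly to the polygon with slope $-1$ on $[q,1]$ and slope $-X_j$ on interval $j$. This polygon is within $2/\ell$ of $\int_C^1X$. Moreover $\|A\|\to0$, and $\sigma\le\|A\|^2/T$. Choosing first $\ell$ large and then $\zeta$ small proves Theorem 3. ∎

## Approach to the steady state

At fixed $\varepsilon$, all our examples satisfy $\|M\|\le R$ and $\|e^{-Mt}\|\le Re^{-t/R}$, with $R$ independent of $N$. Any sequence of sizes thus has a subsequence along which $k(t,s)=\operatorname{tr}e^{-Mt}e^{-M^\top s}$ converges locally uniformly. We pass to this limit.

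Start from centred spins with identity covariance, and impose the constraint at all times through a multiplier $\lambda(t)$. For $Z(t)=\exp\big(2\int_0^t[\lambda(s)-\lambda]\,ds\big)$, the constraint reads

$$
Z(t)=k(t,t)+2T\int_0^tk(s,s)\,Z(t-s)\,ds .
$$

Because $\operatorname{tr}\Sigma=1$, the kernel $2Tk(s,s)$ is a probability density. It has a finite mean $\bar s$, and the source term is continuous and exponentially bounded. The renewal theorem [23] then gives $Z(t)\to1/(2T\bar s)>0$.

The two-time response and correlation are

$$
G(t_w+t,t_w)=\sqrt{\frac{Z(t_w)}{Z(t_w+t)}}\;k(t,0),
$$

$$
C(t_w+t,t_w)=\frac{k(t_w+t,t_w)+2T\int_0^{t_w}Z(t_w-s)\,k(t+s,s)\,ds}{\sqrt{Z(t_w)\,Z(t_w+t)}} .
$$

By dominated convergence, they tend to the steady response and correlation of (2) as $t_w\to\infty$.
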